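# On the Critical Distortion for Identifiability and Mutual-Information Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

For a database of $n$ rows with $m$ possible values each, Wang, Ying and Zhang found the best identifiability level under Hamming distortion, and showed that the same mechanism minimizes mutual information. Their results hold for privacy levels above a critical level $\widetilde\epsilon_X$, which they show only to be finite. This paper asks how far $\widetilde\epsilon_X$ can exceed $\epsilon_X$, the identifiability level before anything is released. For general priors the gap grows with $n$. We prove that if the log-prior is a sum of terms involving at most $k$ rows each, then
$$\widetilde\epsilon_X\le\epsilon_X+\ln(m-1)+3\ln\bigl(k\sqrt{1+\epsilon_X}\bigr)+7$$
for every $n$. The terms need not be sparse or absolutely summable, and the coefficient $3$ cannot be lowered below $2$. This gives both privacy–distortion functions exactly on a range of distortions proportional to $n$. For nearly uniform priors, we show that the worst critical level is of order $\epsilon_X^{1/k}$, and we find its exact limit for large $k$. The proofs rest on a new zero-free region for partition functions.

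## 1 Introduction

A curator who publishes a sanitized database faces two sources of disclosure: the published data, and what the adversary knew beforehand. Differential privacy limits the first. Identifiability limits the two together, by requiring neighboring databases to remain almost equally likely after the release. Under randomized response the two contributions add up. Wang, Ying and Zhang [1] discovered that a mechanism adapted to the prior can do better. Below a critical distortion the prior costs nothing, and the mechanism is also optimal for mutual-information privacy.

The reach of this result depends on the size of the critical distortion, which [1] defines through a feasibility problem and does not estimate. We will see that it can amount to a bounded number of altered rows, however large the database is. We ask when it is a constant fraction of the rows, in the following setting:

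- The database $X$ and the released database $Y$ have $n$ rows, each taking one of $m$ values. Distortion is the expected number of rows in which they differ. Randomized response at level $\epsilon$ has distortion $h(\epsilon)$, and the critical distortion is written $h(\widetilde\epsilon_X)$.

- The prior $p_X$ is a log-linear model of order $k$: its logarithm is a sum of terms that involve at most $k$ rows each. Its strength is measured only by $\epsilon_X$, the largest log-ratio of the prior probabilities of two neighboring databases.

Our main results are as follows.

(i) With $\kappa=k\sqrt{1+\epsilon_X}$, every such prior satisfies
$$\widetilde\epsilon_X\le\epsilon_X+\ln(m-1)+3\ln\kappa+7,\qquad h(\widetilde\epsilon_X)\ge\frac{e^{-\epsilon_X}}{1100\,\kappa^3}\,n .$$
For $k\ge2$ and $\epsilon_X\ge1$, some priors have $\widetilde\epsilon_X\ge\epsilon_X+\ln(m-1)+2\ln\kappa-5$. It follows that the best identifiability level is, up to a logarithmic term, the *maximum* of the prior's contribution and the release's contribution. With no bound on the order it can be essentially their *sum*.

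(ii) For nearly uniform priors, the worst critical level lies between $\Psi((\epsilon_X/16k)^{1/k})$ and $\Psi((2000k^3\epsilon_X)^{1/k})$, where
$$\Psi(t)=\ln\Bigl(1+\frac{4(m-1)t}{(1-t)^2}\Bigr).$$
For fixed $k$ it therefore tends to zero like $\epsilon_X^{1/k}$, uniformly in $n$.

### 1.1 Related Work

Mir [2] observed that mechanisms attaining the rate–distortion function are differentially private. Wang, Ying and Zhang [1] compared identifiability, differential privacy and mutual-information privacy under Hamming distortion. Kalantari, Sankar and Sarwate [3] treated the last two when the prior is known only to lie in a given set.

In source coding, $h(\widetilde\epsilon_X)$ is the distortion below which the Shannon lower bound is tight. Its value per symbol was shown to be positive by Gray [4] for classes of Markov chains, and by Hajek and Berger [5] for binary Markov random fields on graphs of bounded degree. Bassalygo and Dobrushin [6] studied Gibbs fields on lattices. The closest work to ours is that of Newman [7], who related the problem to zero-free regions of partition functions. Our Lemma 1 is his reduction, written for $m$ letters.

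Zero-free regions for many-body interactions go back to Gallavotti and Miracle-Solé [8], whose bounds were recently improved by Neumann [9]. Other recent criteria are due to Barvinok and Barvinok [10] and Barvinok [11, 12]. These results add up the sizes of the terms that contain a given row. For binary rows and $k=2$, such a sum is controlled by $\epsilon_X$. For cubic interactions it differs from the Lipschitz constant, as noted in [10, Section 1.7], and Section 2.3 gives an example in which it diverges while $\epsilon_X\le2$. Non-summable interactions have been handled when the coefficients are random [13]. We know of no earlier bound, independent of $n$, that uses only $k$ and $\epsilon_X$.

Our proof borrows three ideas. Liu, Wang, Yin and Yu [14] used Gibbs samplers with complex transition weights to exclude zeros, analyzing them by percolation on hypergraphs of bounded degree. Trading complex weights for positive weights on a complexified state space goes back to Parisi [15]. Bounding a polynomial through the values at which it has a probabilistic meaning is familiar from the polynomial method [16]. The new step is to add continuous noise that makes the complex sampler a contraction, and then to remove that noise by extrapolation.

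## 2 Model

Rows take values in a set $\mathcal D$ of size $m\ge2$. The database $X$ has a strictly positive pmf $p_X$ on $\mathcal D^n$. We write $d$ for the Hamming distance, and $x\sim x'$ when $d(x,x')=1$. A mechanism is a conditional pmf $p_{Y\mid X}$ with output in $\mathcal D^n$, and its distortion is $\mathbb E[d(X,Y)]$. Logarithms are natural.

### 2.1 Privacy–Distortion Functions

**Definition 1 (Identifiability [1]).** A mechanism satisfies $\epsilon$-identifiability if
$$p_{X\mid Y}(x\mid y)\le e^{\epsilon}p_{X\mid Y}(x'\mid y)$$
whenever $x\sim x'$ and $p_Y(y)>0$. $\square$

Among mechanisms with distortion at most $D>0$, let $\epsilon_{\mathrm i}^*(D)$ be the least identifiability level and $\epsilon_{\mathrm m}^*(D)$ the least value of $I(X;Y)$. Both minima are attained, by compactness. Put
$$\epsilon_X=\max_{x\sim x'}\ln\frac{p_X(x)}{p_X(x')},\qquad h(\epsilon)=\frac{n(m-1)}{e^\epsilon+m-1}.$$
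We call $\epsilon_X$ the *prior level*.

### 2.2 Critical Level

Randomized response at level $\epsilon$ is the channel
$$W_\epsilon(x\mid y)=\frac{e^{-\epsilon d(x,y)}}{(1+(m-1)e^{-\epsilon})^n}.$$

**Definition 2 (Critical Level [1]).** A level $\epsilon>0$ is *feasible* if $p_X(x)=\sum_yp_Y(y)W_\epsilon(x\mid y)$ for some pmf $p_Y$. The *critical level* $\widetilde\epsilon_X$ is the infimum of the feasible levels. $\square$

The channel $W_\epsilon$ keeps each row with probability $\alpha=(e^\epsilon-1)/(e^\epsilon+m-1)$ and otherwise redraws it uniformly. Composing two such channels multiplies their values of $\alpha$. So every level above a feasible level is feasible.

We use two facts from [1, Theorems 1 and 2, Lemma 3]. For every $D$,
$$\epsilon_{\mathrm i}^*(D)\ge\max\{h^{-1}(D),\epsilon_X\}.\tag{1}$$
For $0<D\le h(\widetilde\epsilon_X)$, the mechanism with posterior $W_{h^{-1}(D)}$ is optimal under both notions of privacy. Thus, with $H_{\mathrm b}$ the binary entropy function,
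$$\epsilon_{\mathrm i}^*(D)=h^{-1}(D),\qquad \epsilon_{\mathrm m}^*(D)=H(X)-nH_{\mathrm b}(D/n)-D\ln(m-1).\tag{2}$$

The first formula in (2) fails for $h(\widetilde\epsilon_X)<D<h(0)$. Indeed, under $\epsilon$-identifiability, the probability that $X_i=Y_i$ given $Y$ and the other rows of $X$ is at most $1-h(\epsilon)/n$. Distortion at most $h(\epsilon)$ forces equality everywhere, and then the posterior is $W_\epsilon$.

### 2.3 Interaction Order

**Definition 3 (Order).** A function on $\mathcal D^n$ has *order at most $k$* if it is a sum of functions that each depend on at most $k$ rows. A prior has order at most $k$ if $\ln p_X$ does. For priors we always take $k\ge1$. $\square$

Some restriction on the prior is necessary. Let $m=2$, and give databases of even weight $e^L$ times the probability of those of odd weight, so that $\epsilon_X=L>0$. Lemma 9 shows that
$$\epsilon_{\mathrm i}^*(D)\ge L+h^{-1}(D)-\ln(1+1/D).\tag{3}$$
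The critical distortion of this prior is therefore at most $1/(e^L-1)$, whatever $n$ is.

On the other hand, bounded order does not imply summable interactions. Take three groups $x,x',x''$ of $N=2^r$ rows with values $\pm1$, each indexed by $\mathbb F_2^r$, and let
$$\ln p_X=\text{const}+N^{-3/2}\sum_{a,b,c}(-1)^{a\cdot b+b\cdot c+c\cdot a}\,x_ax'_bx''_c .$$
An $N\times N$ Hadamard matrix has operator norm $\sqrt N$, so $\epsilon_X\le2$. The coefficients of the terms containing any one row have absolute values summing to $\sqrt N$.

## 3 Critical Level versus Prior Level

By (1) and (2), $\widetilde\epsilon_X\ge\epsilon_X$. The following theorem bounds the difference.

**Theorem 1.** *Let $p_X$ have order at most $k$, and let $\kappa=k\sqrt{1+\epsilon_X}$. Then*
$$\widetilde\epsilon_X\le\epsilon_X+\ln(m-1)+3\ln\kappa+7,\tag{4}$$
*and (2) holds for $0<D\le ne^{-\epsilon_X}/(1100\kappa^3)$.*

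*Conversely, for every $m\ge2$, $k\ge2$, $L\ge1$ and all large $n$, some prior of order at most $k$ has $\epsilon_X=L$ and*
$$\widetilde\epsilon_X\ge\epsilon_X+\ln(m-1)+2\ln\kappa-5.\tag{5}$$
$\square$

Since $\epsilon_{\mathrm i}^*$ is nonincreasing, (1), (2) and (4) give, for every $D$,
$$\max\{h^{-1}(D),\epsilon_X\}\le\epsilon_{\mathrm i}^*(D)\le\max\{h^{-1}(D),\ \epsilon_X+\ln(m-1)+3\ln\kappa+7\}.$$
This should be compared with the sum in (3).

The proof has the following steps. The lemmas are stated and proved in the appendix.

- For $y\in\mathcal D^n$ and $q\in\mathbb C$, define the partition function
$$Z_y(q)=\sum_x(1-q)^{n-d(x,y)}\Bigl(\frac q{m-1}\Bigr)^{d(x,y)}p_X(x).\tag{6}$$
By Lemma 1, the level $\ln(1+(m-1)/\delta)$ is feasible if no $Z_y$ vanishes on $(-\delta,0]$.

- For $0<q<1$, the terms of (6) define a Gibbs distribution. The transition matrices of its Gibbs sampler make sense for complex $q$. Lemma 5 shows that $Z_y$ has no zeros in a domain around $0$ on which the products of these matrices stay bounded.

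- To bound the products, we let each row range over a complex neighborhood of the segments joining $y_i$ to the other letters. At each update, with probability $s$, we redraw the row from a continuous distribution on these segments. If $s$ is not too small, the modified update is a contraction (Lemmas 2 and 3). The outcome of a run of updates splits into polynomials in $s$ whose sizes decay geometrically with their degrees. This allows extrapolation to $s=0$ (Lemma 4).

- Lemma 6(a) concludes that $Z_y(q)\ne0$ for $|q|<e^{-\epsilon_X}/(1090\kappa^3)$. Hence
$$e^{\widetilde\epsilon_X}\le1+1090(m-1)\kappa^3e^{\epsilon_X}.$$
This gives (4), because $1091<e^7$. It also gives $h(\widetilde\epsilon_X)\ge n/(1090\kappa^3e^{\epsilon_X}+2)$, and so the stated range of $D$.

- Lemma 7 proves (5), using a prior built from a Chebyshev polynomial.

## 4 Critical Level versus Interaction Order

The uniform prior has $\widetilde\epsilon_X=0$, and (2) then covers all nontrivial distortions. By (3), a small value of $\epsilon_X$ does not guarantee anything close to this. The next theorem shows how small $\epsilon_X$ must be in terms of the order. The function $\Psi$ is the one defined in the introduction.

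**Theorem 2.** *If $p_X$ has order at most $k$ and $2000k^3\epsilon_X<1$, then*
$$\widetilde\epsilon_X\le\Psi\bigl((2000k^3\epsilon_X)^{1/k}\bigr).\tag{7}$$
*Conversely, for every $m\ge2$, $k\ge2$, $0<L\le1$ and all large $n$, some prior of order at most $k$ has $\epsilon_X=L$ and*
$$\widetilde\epsilon_X\ge\Psi\Bigl(\bigl(\tfrac{\epsilon_X}{16k}\bigr)^{1/k}\Bigr).\tag{8}$$
$\square$

*Proof.* The case $\epsilon_X=0$ is trivial. Otherwise put $t=(2000k^3\epsilon_X)^{1/k}$. Lemma 6(b), with $R=1/t$, shows that no $Z_y$ vanishes on $(-\delta,0]$ for $\delta=(1-t)^2/(4t)$. By Lemma 1, the level $\Psi(t)$ is feasible. The converse is Lemma 8. ∎

The two arguments of $\Psi$ differ by the factor $(32000k^4)^{1/k}$, which tends to $1$. So for fixed $0<t<1$, the supremum of $\widetilde\epsilon_X$ over all $n$ and all priors of order at most $k$ with $\epsilon_X\le t^k$ tends to exactly $\Psi(t)$ as $k\to\infty$. For binary rows, $\Psi(t)=4\operatorname{artanh}t$.

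## 5 Conclusions

We estimated the range of distortions on which the formulas of [1] hold. For general priors it may cover only a bounded number of altered rows. For every log-linear prior it covers a fraction of the rows that depends only on $k$ and $\epsilon_X$, even when the interactions are dense and not summable. On this range one mechanism is optimal for both identifiability and mutual-information privacy, and the rate–distortion function of the prior equals the Shannon lower bound.

Two questions remain. We have not determined the best coefficient of $\ln\kappa$ in Theorem 1, which lies between $2$ and $3$. Also, our proof shows that the optimal mechanism exists, but does not show that it can be sampled in polynomial time.

## Appendix A: Proofs

Throughout, $M=m-1$, and $T_j$ is the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$.

**Lemma 1.** *Let $\delta>0$. The level $\epsilon=\ln(1+M/\delta)$ is feasible if and only if $Z_y(-\delta)\ge0$ for all $y$. In particular, it is feasible if no $Z_y$ vanishes on $(-\delta,0]$.*

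*Proof.* On one row, $W_\epsilon$ is the matrix $\alpha I+(1-\alpha)J$, where every entry of $J$ is $1/m$. Its inverse is $\alpha^{-1}I+(1-\alpha^{-1})J$. The inverse has off-diagonal entries $-1/(e^\epsilon-1)=-\delta/M$ and diagonal entries $1+\delta$. So the equations in Definition 2 have the unique solution $p_Y(y)=Z_y(-\delta)$, and its entries sum to $1$. The last statement follows from $Z_y(0)=p_X(y)>0$ and continuity. ∎

In Lemmas 2–6 we fix $y$ and relabel the letters of each row so that $\mathcal D=\{0,1,\dots,M\}$ and $y=(0,\dots,0)$. The index $a$ runs over $1,\dots,M$.

Identify the letter $0$ with the origin of $\mathbb C^M$, and the letter $a$ with the unit vector $\mathbf e_a$. Every $f:\mathcal D^n\to\mathbb C$ extends uniquely to a polynomial $f(w_1,\dots,w_n)$ that is affine in each $w_i\in\mathbb C^M$. The extension is linear in $f$ and depends only on the rows on which $f$ depends. We write $\|f\|_\infty$ for the maximum of $|f|$ on $\mathcal D^n$. For $r>0$, let
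$$\Omega_r=\{\sin^2(\theta/2)\,\mathbf e_a:\ 1\le a\le M,\ \theta\in\mathbb C,\ |\operatorname{Im}\theta|\le r\}.$$
This compact set contains all $m$ letters.

**Lemma 2.** *If $f$ has order at most $j$, then $|f(w)|\le e^{jr}\|f\|_\infty$ for $w\in\Omega_r^n$.*

*Proof.* Write $w_i=\sin^2((\theta_i'+\mathrm i\theta_i'')/2)\,\mathbf e_{a_i}$, with $\theta_i',\theta_i''$ real and $|\theta_i''|\le r$. Let $\phi(\zeta)$ be the value of $f$ at the point with rows $\sin^2((\theta_i'+\zeta\theta_i'')/2)\,\mathbf e_{a_i}$.

For real $\zeta$, $\phi(\zeta)$ is an average of values of $f$ on $\mathcal D^n$, so $|\phi(\zeta)|\le\|f\|_\infty$. Since $f$ has order at most $j$, $\phi$ is a finite linear combination of functions $e^{\mathrm i\omega\zeta}$ with real $|\omega|\le jr$. Thus $e^{\mathrm ijr\zeta}\phi(\zeta)$ is bounded in the upper half-plane. By the Phragmén–Lindelöf principle, it is bounded there by $\|f\|_\infty$. Take $\zeta=\mathrm i$. ∎

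For a polynomial $F$ of any degree on $\mathbb C^M$, define
$$\Delta_aF=F(\mathbf e_a)-F(0),\qquad \mathsf B_qF=F(0)+\frac qM\sum_a\Delta_aF,$$
$$\mathsf AF=\frac1{M\pi}\sum_a\int_0^\pi F\bigl(\sin^2(\theta/2)\,\mathbf e_a\bigr)\,\mathrm d\theta .$$
A superscript $(i)$ means that the operation is applied to row $i$, with the other rows held fixed.

**Lemma 3.** *Let $q,s\in[0,1]$, and let $\gamma_a\in\mathbb C$ satisfy $|\gamma_a|\le sr/(2\pi)$. Then for every polynomial $F$ on $\mathbb C^M$,*
$$\Bigl|(1-s)\mathsf B_qF+s\mathsf AF+\frac1M\sum_a\gamma_a\Delta_aF\Bigr|\le\max_{\Omega_r}|F|.$$

*Proof.* Call the linear functional on the left $\ell(F)$, and note that $\ell(1)=1$.

Suppose first that $\operatorname{Re}F\ge0$ on $\Omega_r$. The entire function $\phi_a(\theta)=F(\sin^2(\theta/2)\mathbf e_a)$ has nonnegative real part on the disc of radius $r$ about any real $\theta$. Carathéodory's inequality therefore gives $|\phi_a'(\theta)|\le(2/r)\operatorname{Re}\phi_a(\theta)$. Integrating over $[0,\pi]$ and averaging over $a$ yields
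$$\frac1M\sum_a|\Delta_aF|\le\frac{2\pi}r\operatorname{Re}\mathsf AF .$$
Also $\operatorname{Re}\mathsf B_qF\ge0$. Hence $\operatorname{Re}\ell(F)\ge0$.

For general $F$, apply this to $\max_{\Omega_r}|F|-\omega F$ for every complex $\omega$ with $|\omega|=1$. ∎

We need two more tools. For $\rho\ge1$, define a norm on functions $g:\mathcal D^n\to\mathbb C$ by
$$\|g\|_\rho=\min\Bigl\{\sum_{j=0}^n\rho^j\|g_j\|_\infty:\ g=\sum_{j=0}^ng_j,\ g_j\text{ has order at most }j\Bigr\}.$$
We have $\|1\|_\rho=1$ and $\|g\|_\infty\le\|g\|_\rho$. If $g$ has order at most $j$, then $\|g\|_\rho\le\rho^j\|g\|_\infty$. The order of a product is at most the sum of the orders, so $\|gg'\|_\rho\le\|g\|_\rho\|g'\|_\rho$. In particular, if $\|g\|_\rho<1$, then $1+g$ has no zeros and $\|(1+g)^{-1}\|_\rho\le(1-\|g\|_\rho)^{-1}$.

For $R\ge1$, let
$$E_R=\bigl\{\tfrac12-\tfrac14(\zeta+\zeta^{-1}):\ 1\le|\zeta|\le R\bigr\}.$$
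This is a filled ellipse with foci $0$ and $1$ and leftmost point $-(R-1)^2/(4R)$. It lies in the disc $|q|\le R$, and $E_1=[0,1]$. Bernstein's classical inequality states that a complex polynomial $P$ of degree at most $j$ satisfies
$$\max_{E_R}|P|\le R^j\max_{[0,1]}|P|.\tag{9}$$
Let $0<\sigma<1$. An affine change of variable in (9), with $R=(1+\sigma)/(1-\sigma)$, gives
$$|P(0)|\le\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^j\max_{[\sigma^2,1]}|P|.\tag{10}$$

**Lemma 4.** *Let $R\ge1$, $q_0\in E_R$, $0<\eta\le1$ and $\rho=Re^\eta$. Suppose that functions $g_{i,a}$ on $\mathcal D^n$ satisfy*
$$\|g_{i,a}\|_\rho\le\frac{R\eta^3}{100\pi}.\tag{11}$$
*Define*
$$K_if=\mathsf B_{q_0}^{(i)}f+\frac1M\sum_ag_{i,a}\,\Delta_a^{(i)}f .$$
*Then for every $f$ and every finite sequence of rows $i_1,\dots,i_\tau$,*
$$\|K_{i_1}\cdots K_{i_\tau}f\|_\infty\le\frac{\rho^n}{1-e^{-\eta/12}}\|f\|_\infty .$$

The bound may depend on $n$. What we will use is that it does not depend on $\tau$.

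*Proof.* Put $r=\eta/2$, $\Lambda=Re^{\eta/2}$ and $\sigma=\eta/5$, so that $\Lambda e^r=\rho$. Choose decompositions $g_{i,a}=\sum_jg_{i,a,j}$ that attain the norms, extend each piece as above, and set
$$G_{i,a}(w,\lambda)=\sum_{j=0}^n\lambda^{j-1}g_{i,a,j}(w).$$
For parameters $q$, $s$ and $\lambda\ne0$, define operators on polynomials in $w$ by
$$\widehat K_iF=(1-s)\mathsf B_q^{(i)}F+s\mathsf A^{(i)}F+\frac1M\sum_aG_{i,a}\,\Delta_a^{(i)}F .$$
The products here are ordinary products of polynomials, so the result need not be affine in each row. Fix $x\in\mathcal D^n$, and write
$$\Phi(q,s,\lambda)=(\widehat K_{i_1}\cdots\widehat K_{i_\tau}f)(x)=\sum_Nc_N(q,s)\lambda^N .$$
The sum is finite, and each $c_N$ is a polynomial.

At $(q,s,\lambda)=(q_0,0,1)$, the restriction of $\widehat K_iF$ to $\mathcal D^n$ equals $K_i$ applied to the restriction of $F$. So the quantity we must bound is $\Phi(q_0,0,1)$.

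**Claim 1.** *For $q\in[0,1]$ and $s\in[\sigma^2,1]$, we have $|c_N(q,s)|\le\Lambda^{-N}e^{nr}\|f\|_\infty$.*

**Proof of the Claim.** Let $|\lambda|=\Lambda$ and $w\in\Omega_r^n$. By Lemma 2 and (11),
$$|G_{i,a}(w,\lambda)|\le\frac{\|g_{i,a}\|_\rho}\Lambda\le\frac{\eta^3}{100\pi}=\frac{\sigma^2r}{2\pi}\le\frac{sr}{2\pi}.$$
For each such $w$, apply Lemma 3 to row $i$ with the numbers $\gamma_a=G_{i,a}(w,\lambda)$. This shows that $\widehat K_i$ does not increase the maximum modulus on $\Omega_r^n$. Since $f$ has order at most $n$, Lemma 2 gives $|\Phi|\le e^{nr}\|f\|_\infty$. Cauchy's estimate on the circle $|\lambda|=\Lambda$ proves the claim.

**Claim 2.** *For $N<-n$, $c_N=0$. For $N\ge-n$, $c_N$ has degree at most $n+N$ in each of $q$ and $s$.*

**Proof of the Claim.** Call a term $\lambda^NP(q,s)F(w)$ *admissible* if $F$ depends only on the rows in a set $S$, and $P$ has degree at most $n+N-|S|$ in each variable. A negative bound means that $P=0$. The function $f$ is admissible, with $N=0$ and $P=1$. It suffices to show that $\widehat K_i$ maps an admissible term to a sum of admissible terms.

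If $i\notin S$, then $\widehat K_i$ leaves the term unchanged. Suppose that $i\in S$. The first two parts of $\widehat K_i$ remove $i$ from $S$ and raise the degrees in $q$ and $s$ by at most one each. In the third part, $\Delta_a^{(i)}$ removes $i$ from $S$. Multiplication by $\lambda^{j-1}g_{i,a,j}$ then gives a sum of terms with the same $P$, with exponent $N+j-1$, and with at most $|S|+j-1$ rows each. All of these are admissible, which proves the claim.

We now extrapolate each $c_N$, first to $q=q_0$ by (9) and then to $s=0$ by (10). Since $\sigma\le1/5$,
$$\ln\frac{1+\sigma}{1-\sigma}\le\frac{2\sigma}{1-\sigma^2}\le\frac{5\eta}{12}.$$
The two claims therefore give
$$|c_N(q_0,0)|\le\bigl(Re^{5\eta/12}\bigr)^{n+N}\Lambda^{-N}e^{nr}\|f\|_\infty=\rho^ne^{-(n+N)\eta/12}\|f\|_\infty .$$
Summing over $N\ge-n$ completes the proof. ∎

Let $x^{i\to a}$ be $x$ with row $i$ replaced by $a$. Define
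$$u_{i,a}(x)=\ln\frac{p_X(x^{i\to a})}{p_X(x^{i\to0})},\qquad v_{i,a}=e^{u_{i,a}}-1,\qquad \bar v_i=\frac1M\sum_av_{i,a},$$
and the Gibbs updates
$$K_i^qf=\mathsf B_0^{(i)}f+\frac1M\sum_a\frac{q\,e^{u_{i,a}}}{1+q\bar v_i}\,\Delta_a^{(i)}f .\tag{12}$$

**Lemma 5.** *Let $U\subset\mathbb C$ be a connected open set containing $0$ on which no denominator in (12) vanishes. If all finite products of $K_1^q,\dots,K_n^q$ are bounded by one constant for $q\in U$, then $Z_y$ has no zeros in $U$.*

*Proof.* Let $f$ be the indicator of $y$, and put
$$\phi_\tau(q)=\bigl((K_1^q\cdots K_n^q)^\tau f\bigr)(y).$$
These functions are holomorphic and uniformly bounded on $U$. By Montel's theorem, a subsequence converges to a holomorphic function $\phi$.

For real $q\in U\cap(0,1)$, let $\mu_q$ be the pmf proportional to the terms of (6). The operator $K_i^q$ redraws row $i$ from its conditional distribution under $\mu_q$. So $K_1^q\cdots K_n^q$ is a stochastic matrix with positive entries and stationary distribution $\mu_q$, and $\phi_\tau(q)\to\mu_q(y)$. Thus
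$$\phi(q)Z_y(q)=(1-q)^np_X(y)$$
on a real interval, and hence throughout $U$. This excludes zeros at $q\ne1$, and $Z_y(1)>0$ by (6). ∎

**Lemma 6.** *Let $p_X$ have order at most $k$, and put $L=\epsilon_X$ and $\kappa=k\sqrt{1+L}$.*

*(a) $Z_y$ has no zeros in the disc $|q|<e^{-L}/(1090\kappa^3)$.*

*(b) If $R>1$ and $2000k^3LR^k\le1$, then $Z_y$ has no zeros in the interior of $E_R$.*

*Proof.* If $L=0$, then $Z_y$ is a positive constant, so let $L>0$. Each $u_{i,a}$ is real, has order at most $k-1$, and satisfies $\|u_{i,a}\|_\infty\le L$. In both parts we write $K_i^q$ in the form required by Lemma 4, check that $\|q\bar v_i\|_\rho<1$, and verify (11). Lemma 5 then applies.

(a) Take
$$R=1,\qquad q_0=0,\qquad \eta=\frac1\kappa,\qquad g_{i,a}=\frac{qe^{u_{i,a}}}{1+q\bar v_i}.$$
Powers of $\cos\theta$ have nonnegative cosine coefficients. Hence $e^{L\cos\theta}=\sum_{j\ge0}b_j\cos j\theta$ for all complex $\theta$, with $b_j\ge0$. It follows that
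$$e^{u_{i,a}}=\sum_{j\ge0}b_jT_j(u_{i,a}/L).$$
The function $T_j(u_{i,a}/L)$ has order at most $jk$ and is bounded by $1$. Put $\beta=k\eta=(1+L)^{-1/2}$. Since $\cosh\beta\le1+0.544\beta^2$ and $L\beta^2\le1$,
$$\|e^{u_{i,a}}\|_\rho\le\sum_jb_je^{j\beta}\le2\sum_jb_j\cosh j\beta=2e^{L\cosh\beta}\le3.45\,e^L .$$
So $\|\bar v_i\|_\rho\le4.45\,e^L$. On the stated disc,
$$\|g_{i,a}\|_\rho\le\frac{3.45\,e^L|q|}{1-4.45\,e^L|q|}\le\frac{3.45}{1085\,\kappa^3}<\frac{\eta^3}{100\pi}.$$

(b) Take
$$q_0=q,\qquad\eta=\frac1k,\qquad g_{i,a}=\frac{qe^{u_{i,a}}}{1+q\bar v_i}-q=\frac{q(v_{i,a}-q\bar v_i)}{1+q\bar v_i}.$$
We have $\|u_{i,a}\|_\rho\le L\rho^{k-1}\le eLR^{k-1}\le e/(2000k^3R)$. Therefore
$$\|v_{i,a}\|_\rho\le\exp\bigl(\|u_{i,a}\|_\rho\bigr)-1\le\frac1{700k^3R},$$
and the same bound holds for $\bar v_i$. Since $|q|\le R$,
$$\|g_{i,a}\|_\rho\le\frac{2R^2/(700k^3R)}{1-1/700}=\frac{2R}{699k^3}<\frac{R\eta^3}{100\pi}.$$
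∎

**Lemma 7.** *For $k\ge2$, $L\ge1$ and all large $n$, some prior of order at most $k$ has $\epsilon_X=L$ and satisfies (5).*

*Proof.* Choose $\varphi\in(0,\pi/(k-1)]$ with $\sin^2((k-1)\varphi/2)=1/L$. Put $\omega=\sin^2(\varphi/2)$ and $n_0=1+\lfloor1/\omega\rfloor\ge2$. Since $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we have $\varphi\le\pi/((k-1)\sqrt L)$. Thus
$$n_0>\frac4{\varphi^2}\ge\frac{4(k-1)^2L}{\pi^2}\ge\frac{\kappa^2}{2\pi^2}.$$

Let $\psi$ be the polynomial of degree $k$ with
$$\psi(0)=0,\qquad\psi(j+1)-\psi(j)=L\,T_{k-1}(1-2\omega j).$$
Fix $y\in\mathcal D^{n_0}$, and let $p_X(x)$ be proportional to $e^{\psi(d(x,y))}$. This prior has order at most $k$. For $0\le j<n_0$ the increments of $\psi$ lie in $[-L,L]$. The first is $L$, and the second is $L\cos((k-1)\varphi)=L-2$. So $\epsilon_X=L$, $\psi(1)=L$, and $\psi(j)\le jL-2$ for $2\le j\le n_0$.

Put $z=2e^{-L}/n_0$ and $\delta=z/(1-z)$. Then $Z_y(-\delta)$ is a positive multiple of
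$$\sum_{j=0}^{n_0}\binom{n_0}j(-z)^je^{\psi(j)}\le1-2+e^{-2}\sum_{j\ge2}\frac{2^j}{j!}<0 .$$
By Lemma 1,
$$\widetilde\epsilon_X\ge\ln\Bigl(1+M\Bigl(\frac{n_0e^L}2-1\Bigr)\Bigr)\ge\ln\frac{Mn_0e^L}4\ge L+\ln M+2\ln\kappa-\ln(8\pi^2),$$
and $\ln(8\pi^2)<5$.

For $n>n_0$, append independent uniform rows. This preserves $\epsilon_X$ and the order, and multiplies $Z_y$ by a positive constant. ∎

**Lemma 8.** *For $k\ge2$, $0<L\le1$ and all large $n$, some prior of order at most $k$ has $\epsilon_X=L$ and satisfies (8).*

*Proof.* Fix $y$. Let $\xi_i$ be the indicator of $x_i\ne y_i$, and let $\bar\xi$ be the mean of $\xi_2,\dots,\xi_n$. Take
$$p_X(x)\propto\exp\bigl(L\,\xi_1T_{k-1}(1-2\bar\xi)\bigr).$$
This prior has order at most $k$. Changing row $1$ changes $\ln p_X$ by at most $L$, and the value $L$ is attained at $x=y$. Since $|T_{k-1}'|\le(k-1)^2$ on $[-1,1]$, changing another row changes $\ln p_X$ by at most $2L(k-1)^2/(n-1)$. So $\epsilon_X=L$ for large $n$.

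Put $\phi(z)=\exp(LT_{k-1}(1-2z))$ and $N=n-1$. Then $Z_y(q)$ is a positive multiple of $1-q+q\,B_N[\phi](q)$, where
$$B_N[\phi](q)=\sum_{l=0}^N\binom Nlq^l(1-q)^{N-l}\phi(l/N)$$
is the Bernstein polynomial of $\phi$. For the monomial $z^j$, the Bernstein polynomial equals $\mathbb E[q^C]$, where $C$ is the number of distinct values among $j$ independent uniform draws from $N$ items. It is thus bounded by $\max\{1,|q|\}^j$ and tends to $q^j$. As $\phi$ is entire, dominated convergence gives $B_N[\phi](q)\to\phi(q)$ for every $q\in\mathbb C$. Consequently $Z_y(-\delta)<0$ for large $n$, provided that
$$L\,T_{k-1}(1+2\delta)>\ln(1+1/\delta).\tag{13}$$

Take $t=(L/(16k))^{1/k}$ and $\delta=(1-t)^2/(4t)$. Then $1+2\delta=(t+t^{-1})/2$, so the left side of (13) exceeds $Lt^{1-k}/2=8kt$. Also $t\le e^{-1/k}$, so $1-t\ge1/(2k)$. The right side is therefore
$$2\ln\frac{1+t}{1-t}\le\frac{4t}{1-t}\le8kt .$$
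Thus (13) holds, and by Lemma 1 the level $\Psi(t)$ is not feasible. ∎

**Lemma 9.** *The parity prior of Section 2.3 satisfies (3) for $0<D<n$.*

*Proof.* Consider a mechanism with identifiability level $\epsilon$ and distortion at most $D$. Fix $y$ with $p_Y(y)>0$. Put $P_l=\Pr\{d(X,y)=l\mid Y=y\}$, with $P_{-1}=P_{n+1}=0$. As in [1, Lemma 1], summing the privacy constraint over neighboring pairs gives $(n-l)P_l\le e^\epsilon(l+1)P_{l+1}$ for $-1\le l\le n$. Equivalently,
$$P_{l+1}\ge\chi(l+1)(P_l+P_{l+1}),\qquad\chi(v)=\frac{n+1-v}{n+1-v+e^\epsilon v}.$$
The function $\chi$ is convex and decreasing on $[0,n+1]$.

Group the distances into pairs $\{l,l+1\}$, where $-1\le l\le n$ and $l$ has the parity of the weight of $y$. Then $X$ has odd weight exactly when its distance is the larger member of its pair. Let $V$ be the larger member of the pair containing $d(X,Y)$, so that $\mathbb E V\le D+1$. Summing over the pairs, averaging over $y$ and using Jensen's inequality, we obtain
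$$\frac1{1+e^L}=\Pr\{X\text{ has odd weight}\}\ge\mathbb E\chi(V)\ge\chi(D+1).$$
This says that $\epsilon\ge L+\ln\frac{n-D}{D+1}$, which is (3). ∎
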